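# On the optimal order of worst case complexity of polling with a given cosine measure

Claude

*Autonomous unpublished manuscript*

**Abstract:** Direct search with a positive spanning set of $m$ directions and cosine measure $\kappa$ is known to find a gradient of norm below $\epsilon$ within $\mathcal O(m\kappa^{-2}\epsilon^{-2})$ evaluations of a smooth function of $n$ variables. Earlier work determined how small this expression can be made by choosing the set. We ask whether the expression itself is best possible, among methods that evaluate and move only along the directions of the set and accept only steps with a quadratic sufficient decrease.

We show that a deterministic polling rule lowers the factor $m\kappa^{-2}$ to $\sqrt n\,\kappa^{-2}+n\kappa^{-1}$ for every positive spanning set. This is optimal as a function of $n$ and $\kappa$: for $n\ge6$, $\kappa\le 1/8$ and small $\epsilon$, there is a set with cosine measure of order $\kappa$ on which no deterministic method of this class has a better order on smooth nonconvex functions. On one such set, with $4n-7$ directions, the optimal deterministic cost is $\Theta(n^{3/2}\epsilon^{-2})$, whereas polling the same directions at random costs $\mathcal O(n\epsilon^{-2})$ in expectation.

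**Keywords:** Direct search, worst case complexity, lower bound, polling order, positive spanning set, cosine measure.

**AMS Subject Classification (2020):** 90C56, 90C60, 90C30.

## 1. Introduction

We consider the unconstrained problem

$$\min_{x\in\mathbb R^n} f(x),$$

where $f$ is smooth but only its values are available. A directional direct-search method tries steps along the members of a positive spanning set (PSS), a finite set of directions whose nonnegative combinations fill $\mathbb R^n$. It moves when a step decreases $f$ sufficiently [12].

Vicente [15] proved that such a method brings the gradient norm below $\epsilon$ within $\mathcal O(m\kappa^{-2}\epsilon^{-2})$ evaluations, if its PSSs have at most $m$ directions and cosine measure at least $\kappa$. Under convexity, $\epsilon^{-2}$ becomes $\epsilon^{-1}$ [5]. Dodangeh, Vicente, and Zhang [6] then deduced from sphere covering estimates that

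$$m\kappa^{-2}\ \ge\ c_0\,n^2 \tag{1}$$

for a universal constant $c_0>0$. The coordinate directions and their negatives attain this order. The survey [8] gives an account of these results.

Inequality (1) optimizes the PSS for a given complexity formula. That formula charges $m$ evaluations for every move, as if nothing could be learned about which direction to try next. In this paper we fix the cosine measure and optimize the formula. *If the directions may be polled in the best adaptive order and with the best step sizes, what does a cosine measure $\kappa$ guarantee?*

We study methods confined to their PSS and to a quadratic sufficient decrease condition. For deterministic methods of this class, the answer is $\Theta(\Psi(n,\kappa)\,\epsilon^{-2})$ evaluations, where

$$\Psi(n,\kappa)=\frac{\sqrt n}{\kappa^{2}}+\frac{n}{\kappa}.$$

The upper bound holds for every PSS. By (1), $\Psi(n,\kappa)=\mathcal O(\sqrt m\,\kappa^{-2})$, so it always improves the classical bound by a factor of order at least $\sqrt m$. The lower bound holds for $n\ge6$, $\kappa\le1/8$ and small $\epsilon$, on a suitably chosen PSS with cosine measure of order $\kappa$. It covers all adaptive orderings and step sizes.

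One of these hard PSSs is

$$D_\star=\left\{\frac{e_1\pm e_2\pm e_i}{\sqrt3}:\ 3\le i\le n\right\}\cup\{-e_1\}, \tag{2}$$

where the $e_i$ are the coordinate vectors and the signs are independent. It attains the optimal order in (1). On $D_\star$ the best deterministic method costs $\Theta(n^{3/2}\epsilon^{-2})$, and a randomized one costs $\mathcal O(n\epsilon^{-2})$ in expectation. The advantage of random polling [9] was suggested in [6, Section 5] by comparing two upper bounds. Here it is established by a lower bound, with the same directions on both sides.

Using approximate derivatives to economize on polling is an old idea. Abramson, Audet, and Dennis [1] prune the poll with derivative information, and Custódio and Vicente [4] order it with simplex gradients. To our knowledge, no improved complexity bound has been published for such strategies. Our rule is of this kind. It corrects a gradient estimate by the projection of Kaczmarz [10], which is also Broyden's secant update [2]. It recomputes the estimate only periodically, in the spirit of [7].

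The lower bound uses a resisting oracle [13] and, like [3], a chain of stages joined by smooth cutoffs. Peng, Tang, and Jia [14] use these tools to separate deterministic from randomized zeroth-order methods under a bound on the trace of the Hessian. We assume no such bound. The difficulty in our setting comes from the confinement to a PSS, without which finite-difference gradient descent needs only $\mathcal O(n\epsilon^{-2})$ evaluations.

Section 2 defines the class of methods and the new polling rule, and Section 3 proves the upper bound. Section 4 contains the lower bound and the comparison with random polling. Section 5 discusses the scope of the results.

## 2. A class of polling methods

Norms are Euclidean, and all polling directions have unit length. The cosine measure of a PSS $D$ is

$$\operatorname{cm}(D)=\min_{\|v\|=1}\ \max_{d\in D}\ v^\top d .$$

We fix a starting point $x_0$ and positive constants $\nu$, $\Delta$, $\mathcal C$. Let $\mathcal F$ be the class of differentiable functions on $\mathbb R^n$ with a $\nu$-Lipschitz gradient and $f(x_0)-\inf f\le\Delta$. For $f\in\mathcal F$, $\|d\|=1$ and $\alpha>0$,

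$$\left|\frac{f(x+\alpha d)-f(x)}{\alpha}-\nabla f(x)^\top d\right|\le\frac{\nu\alpha}{2}. \tag{3}$$

The sufficient decrease condition is

$$f(x+\alpha d)<f(x)-\mathcal C\alpha^2. \tag{4}$$

**Definition 2.1.** A *polling method on $D$* starts at $x_0$, knowing $f(x_0)$, and repeats the following operations indefinitely.

1. It chooses $d\in D$ and $\alpha>0$ and evaluates $f(x+\alpha d)$, where $x$ is the current iterate. This is one *poll*.
2. It keeps $x$, or replaces it by any point already polled from $x$ that satisfies (4).

The method is *deterministic* if its choices are functions of the sequence of values observed. These functions are arbitrary and may depend on $D$, $\nu$, $\Delta$, $\mathcal C$ and $\epsilon$. The *cost* of the method on $f$ is the number of polls made until an iterate satisfies $\|\nabla f(x)\|\le\epsilon$.

This class includes direct search with a fixed PSS, condition (4) and no search step, under complete or opportunistic polling in any order. It also includes line searches along members of $D$ that end in a step satisfying (4).

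The following algorithm makes up to $r$ moves per iteration. It may change its PSS between iterations. With $D_k=D$ and fixed rules for its free choices, it is a deterministic polling method on $D$.

**Algorithm 2.1 (Direct search with secant polling).**

**Initialization.** Choose $\alpha_0>0$, $0<\beta_1\le\beta_2<1\le\gamma$, and an integer $r\ge1$.

**For** $k=0,1,2,\ldots$ **do**

1. **Estimation step.** Choose a PSS $D_k$ and a nonsingular matrix $B_k=[d_1\cdots d_n]$ with columns in $D_k$. Put $h_k=\alpha_k/(\sqrt n\,\|B_k^{-1}\|)$, and define $v$ by
$$v^\top d_i=\frac{f(x_k+h_kd_i)-f(x_k)}{h_k},\qquad i=1,\ldots,n.$$
Set $z=x_k$.

2. **Poll step.** Repeat the following until there have been $r$ successes or $r^2$ failures. Choose $d\in D_k$ minimizing $v^\top d$, and compute
$$p=\frac{f(z+\alpha_kd)-f(z)}{\alpha_k}.$$
If $p<-\mathcal C\alpha_k$, count a success and replace $z$ by $z+\alpha_kd$. Otherwise, count a failure and replace $v$ by $v+(p-v^\top d)\,d$.

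3. **Step size update.** Set $x_{k+1}=z$. If there were $r$ successes, call the iteration successful and choose $\alpha_{k+1}\in[\alpha_k,\gamma\alpha_k]$. Otherwise, call it unsuccessful and choose $\alpha_{k+1}\in[\beta_1\alpha_k,\beta_2\alpha_k]$.

**End**

An iteration takes at most $n+r+r^2$ evaluations, however large $D_k$ is.

## 3. Worst case complexity of secant polling

The only requirement on the PSSs is the following.

**Assumption 3.1.** *There is $\kappa>0$ such that $\operatorname{cm}(D_k)\ge\kappa$ for all $k$.*

Let $k_\epsilon$ be the first index with $\|\nabla f(x_k)\|\le\epsilon$. Let $k_\epsilon^f$ be the number of evaluations made in iterations $0,\ldots,k_\epsilon-1$.

**Theorem 3.1.** *Let $f\in\mathcal F$ and $\epsilon\in(0,1)$. Under Assumption 3.1, Algorithm 2.1 with $r=\lceil\min\{\sqrt n,\kappa^{-1}\}\rceil$ satisfies*

$$k_\epsilon^f\le c_1\,\Psi(n,\kappa)\,\epsilon^{-2}.$$

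*If also $f$ is convex, and every $x$ with $f(x)\le f(x_0)$ is within distance $\varrho>0$ of a minimizer, then*

$$k_\epsilon^f\le c_2\,\Psi(n,\kappa)\,\epsilon^{-1}.$$

*The constants depend only on $\nu,\Delta,\mathcal C,\alpha_0,\beta_1,\beta_2,\gamma$ and, in the case of $c_2$, on $\varrho$.*

The proof rests on a balance between moves and failures. A move increases the error in $v$ by at most $\nu\alpha_k$. While the gradient is large, a failure reduces the *square* of the error by at least $2\nu^2\alpha_k^2$. Thus $r$ moves can cause only $\mathcal O(r^2)$ failures, which for $r\approx\sqrt n$ matches the cost of a new estimate.

**Lemma 3.1.** *Let $f\in\mathcal F$. Under Assumption 3.1, every unsuccessful iteration satisfies*

$$\|\nabla f(x_k)\|\le\Gamma\alpha_k,\qquad\text{where}\quad\Gamma=\frac{\mathcal C+2\nu}{\kappa}+2\nu r .$$

*Proof.* Write $\alpha=\alpha_k$, and suppose that $\|\nabla f(x_k)\|>\Gamma\alpha$. We show by induction that, after $i$ successes and $j$ failures,

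$$\|v-\nabla f(z)\|^2\le\big((i+1)^2-2j\big)\,\nu^2\alpha^2. \tag{5}$$

By (3), the estimation step gives

$$\|v-\nabla f(x_k)\|\le\|B_k^{-1}\|\,\sqrt n\,\frac{\nu h_k}2=\frac{\nu\alpha}2 .$$

So (5) holds initially. Assume that it holds before some poll, at which time $i\le r-1$. Put $g=\nabla f(z)$. Then $\|v-g\|\le(i+1)\nu\alpha$ and $\|g-\nabla f(x_k)\|\le i\nu\alpha$. Hence $\|v\|>(\mathcal C+2\nu)\alpha/\kappa$, and the chosen direction satisfies

$$v^\top d\le-\kappa\|v\|<-(\mathcal C+2\nu)\alpha .$$

If the poll succeeds, the error grows by at most $\nu\alpha$. Its square grows by at most $(2(i+1)+1)\nu^2\alpha^2$, which gives (5) for $i+1$.

If the poll fails, (3) yields $g^\top d\ge-(\mathcal C+\nu/2)\alpha$, so $(g-v)^\top d>3\nu\alpha/2$. The new estimate $v^+$ satisfies

$$v^+-g=(I-dd^\top)(v-g)+(p-g^\top d)\,d.$$

The two terms on the right are orthogonal, and therefore

$$\|v^+-g\|^2=\|v-g\|^2-\big((v-g)^\top d\big)^2+(p-g^\top d)^2\le\|v-g\|^2-2\nu^2\alpha^2 .$$

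This gives (5) for $j+1$.

An unsuccessful iteration ends with $j=r^2$ and $i\le r-1$. The right-hand side of (5) would then be negative, so the iteration is successful. ∎

*Proof of Theorem 3.1.* We allow any $1\le r\le\lceil\sqrt n\rceil$, so that an iteration takes at most $7n$ evaluations. Consider the first $\bar k$ iterations, for any finite $\bar k\le k_\epsilon$.

A successful iteration decreases $f$ by at least $r\mathcal C\alpha_k^2$. The number $S_0$ of iterations preceding the first unsuccessful one is therefore at most $\Delta/(r\mathcal C\alpha_0^2)$.

Let $S_1$ count the remaining successful iterations. If $k$ is one of them, let $l<k$ be the latest unsuccessful iteration. Lemma 3.1 gives $\alpha_k\ge\beta_1\|\nabla f(x_l)\|/\Gamma$, and so

$$f(x_k)-f(x_{k+1})\ge a\|\nabla f(x_l)\|^2,\qquad a=r\mathcal C\beta_1^2\,\Gamma^{-2}. \tag{6}$$

Thus $S_1\le\Delta/(a\epsilon^2)$.

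In the convex case, the gaps $\delta_k=f(x_k)-\inf f$ satisfy $\delta_k\le\delta_l\le\varrho\|\nabla f(x_l)\|$. By (6), $\delta_k-\delta_{k+1}\ge a\max\{\epsilon,\delta_k/\varrho\}^2$, whence

$$\int_{\delta_{k+1}}^{\delta_k}\frac{ds}{\max\{\epsilon,s/\varrho\}^{2}}\ \ge\ a .$$

The same integral over $(0,\infty)$ equals $2\varrho/\epsilon$. Thus $S_1\le2\varrho/(a\epsilon)$ in this case.

Let $U$ count the unsuccessful iterations. If $U\ge1$, applying Lemma 3.1 to the last one gives $\epsilon/\Gamma<\alpha_0\gamma^{S_0+S_1}\beta_2^{U-1}$. Since $\log s\le s$,

$$U\le1+\frac{(S_0+S_1)\log\gamma+\alpha_0\Gamma/\epsilon}{\log(1/\beta_2)} .$$

We have $\Gamma^2/r\ge2\nu\Gamma\ge4\nu^2$. Hence $\bar k=S_0+S_1+U$ is at most a constant times $\Gamma^2r^{-1}\epsilon^{-2}$, and

$$k_\epsilon^f=\mathcal O\!\left(\Big(\frac{n}{r\kappa^2}+nr\Big)\epsilon^{-2}\right). \tag{7}$$

The same holds with $\epsilon^{-1}$ in the convex case. For the stated value of $r$, we have $n/(r\kappa^2)\le\Psi(n,\kappa)$ and $nr\le2n/\kappa$. ∎

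If $\kappa$ is unknown, one can take $r=\lceil\sqrt n\rceil$. For PSSs with $\mathcal O(n)$ directions, (1) and (7) then give $\mathcal O(\sqrt n\,\kappa^{-2}\epsilon^{-2})$ evaluations. The classical factor $n^2$ for the coordinate directions becomes $n^{3/2}$. The factor $n^3$ for a minimal positive basis with uniform angles becomes $n^{5/2}$.

## 4. The optimal order of the worst case complexity

We now show that no deterministic method can extract a better guarantee from the cosine measure.

**Theorem 4.1.** *There is a universal constant $c>0$ with the following property. For all $n\ge6$ and $0<\kappa\le1/8$, there is a PSS $D$ in $\mathbb R^n$, with*

$$\kappa\le\operatorname{cm}(D)\le14\kappa\qquad\text{and}\qquad|D|\le4n\cdot3^{128n\kappa^2},$$

*such that, whenever $0<\epsilon^2\le c\min\{\nu,\mathcal C\}\Delta$, every deterministic polling method on $D$ has cost at least*

$$c\,\min\{\nu,\mathcal C\}\,\Delta\;\Psi(n,\kappa)\,\epsilon^{-2}$$

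*on some $f\in\mathcal F\cap C^\infty$. If $\kappa\le1/(4\sqrt{n-2})$, then $|D|=4n-7$. For $\kappa=1/(4\sqrt{n-2})$, the set is $D_\star$.*

The idea is to force every move to advance one coordinate $t$. As $t$ grows, the rest of the gradient can turn. We use this freedom to make it orthogonal, again and again, to the next $\Omega(n)$ directions that the method will poll.

Put $N=n-2$, and write $x=(t,w,y)\in\mathbb R\times\mathbb R\times\mathbb R^N$. For a PSS $E$ in $\mathbb R^N$, define

$$\widehat E=\big\{3^{-1/2}(1,\pm1,u):u\in E\big\}\cup\{(-1,0,0)\}.$$

**Lemma 4.1.** $\operatorname{cm}(\widehat E)\ge\operatorname{cm}(E)/4$.

*Proof.* Let $v=(v_1,v_2,g)$ be a unit vector, and put $\mu=\max_{d\in\widehat E}v^\top d$. Then

$$-v_1\le\mu,\qquad v_1+|v_2|+\operatorname{cm}(E)\|g\|\le\sqrt3\,\mu .$$

Adding these gives $\mu\ge0$ and $|v_2|+\|g\|\le(1+\sqrt3)\mu/\operatorname{cm}(E)$. Also $|v_1|\le\sqrt3\mu$. Hence

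$$1\le\big(3+(1+\sqrt3)^2\big)\frac{\mu^2}{\operatorname{cm}(E)^2}\le\frac{16\mu^2}{\operatorname{cm}(E)^2}.\qquad∎$$

We need $E$ to leave room for a long gradient that escapes any short list of polls.

**Definition 4.1.** Let $q$ be a positive integer and $1\le\ell\le3R$. The PSS $E$ is *$(q,\ell,R)$-concealing* if there is a vector $g_0$, with $\|g_0\|\le3R$, such that for every $E'\subseteq E$ with $|E'|\le q$ some $g\in\mathbb R^N$ satisfies:

- (a) $g^\top u=0$ for all $u\in E'$;
- (b) $|g^\top u|\le1$ and $|g_0^\top u|\le1$ for all $u\in E$;
- (c) $\|g-g_0\|\le\ell$;
- (d) every point of the segment from $g_0$ to $g$ has norm at least $R$.

**Lemma 4.2.** *For $n\ge6$ and $0<\kappa\le1/8$, there is a $(q,\ell,R)$-concealing PSS $E$ in $\mathbb R^N$ with*

$$\operatorname{cm}(E)\ge4\kappa,\qquad R\ge\frac1{23\kappa},\qquad\frac{qR^2}{\ell}\ge\frac{\Psi(n,\kappa)}{2000},$$

*and $\widehat E$ has the cardinality stated in Theorem 4.1. Moreover, $E$ has a subset $E_0=-E_0$ such that, for all $g\in\mathbb R^N$,*

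$$\frac1{|E_0|}\sum_{u\in E_0}(g^\top u)^2\ge\tau^2\|g\|^2,\qquad\tau^2=\min\{16\kappa^2,1/N\}. \tag{8}$$

*Proof.* Note that $N\ge4$ and $\Psi(n,\kappa)\le\frac32\Psi(N,\kappa)$.

*Case 1: $\kappa\le1/(4\sqrt N)$.* Let $\mathbf 1$ be the vector of ones, and put

$$\delta=4\kappa\sqrt N\le1,\qquad A=I-\frac{1-\delta}{N}\,\mathbf 1\mathbf 1^\top .$$

The matrix $A$ multiplies $\mathbf 1$ by $\delta$ and fixes $\mathbf 1^\perp$. Its columns have a common norm $\eta$, with $\eta^2=1-(1-\delta^2)/N\in[1/2,1]$. Take

$$E=E_0=\{\pm Ae_i/\eta:1\le i\le N\}.$$

The left-hand side of (8) equals $\|Ag\|^2/(N\eta^2)\ge16\kappa^2\|g\|^2$. Since $E$ is symmetric, this also gives $\operatorname{cm}(E)\ge4\kappa$. We have $|\widehat E|=4n-7$, and $\widehat E=D_\star$ when $\delta=1$.

Set $q=\lfloor N/2\rfloor$, $\ell=\sqrt N$, and $R=\sqrt N/(3\delta)=1/(12\kappa)$. For an index set $Q$ of size $\lceil N/2\rceil$, with indicator vector $\mathbf 1_Q$, put $g_Q=\eta A^{-1}\mathbf 1_Q$. Then $\|g_Q\|\le3R$. The product $g_Q^\top Ae_i/\eta$ is $1$ for $i\in Q$ and $0$ otherwise.

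Let $g_0$ be any of the vectors $g_Q$. Given $E'$, take $g=g_Q$ with $Q$ avoiding the indices that occur in $E'$. This gives (a) and (b). The difference of two such indicator vectors lies in $\mathbf 1^\perp$, which gives (c). Every $g_Q$ satisfies

$$\frac{\mathbf 1^\top g_Q}{\sqrt N}=\frac{\eta\lceil N/2\rceil}{\delta\sqrt N}\ge R,$$

which gives (d). Finally, $qR^2/\ell\ge\sqrt N/(576\kappa^2)$, while $\Psi(N,\kappa)\le\frac54\sqrt N\kappa^{-2}$.

*Case 2: $\kappa>1/(4\sqrt N)$.* We use a standard block construction. Put $b=\lfloor1/(64\kappa^2)\rfloor$, so that $1\le b<N/4$ and $b\ge1/(128\kappa^2)$. Split the coordinates into $b$ blocks, each of size $s=\lfloor N/b\rfloor$ or $\lceil N/b\rceil$.

In the unit sphere of each block, take a maximal set of points with mutual distances at least $1$ that contains the coordinate vectors and their negatives. Let $E$ be the union of these sets. Put $E_0=\{\pm e_1,\ldots,\pm e_N\}$, which satisfies (8).

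Comparing volumes of balls of radii $1/2$ and $3/2$ shows that $|E|\le b\,3^{\lceil N/b\rceil}$. This implies the bound on $|\widehat E|=2|E|+1$. By maximality, each unit vector of a block has inner product at least $1/2$ with some member of $E$. Each unit vector of $\mathbb R^N$ has a block of norm at least $b^{-1/2}$. Hence $\operatorname{cm}(E)\ge1/(2\sqrt b)\ge4\kappa$.

Set $q=\lfloor bs/2\rfloor$, $\ell=\sqrt{2b}$, and $R=\sqrt b/2\ge1/(23\kappa)$. Since $bs>3N/4$, we have $q\ge N/4$. Let $g_0$ have norm $1$ in every block.

Given $E'$, at most $b/2$ blocks contain $s$ or more of its members. Each remaining block contains a unit vector orthogonal to $E'$. Let $g$ be the sum of these vectors, with its sign chosen so that $g^\top g_0\ge0$. Then (a), (b) and (c) hold. For $0\le\theta\le1$,

$$\|(1-\theta)g_0+\theta g\|^2\ge\big((1-\theta)^2+\theta^2\big)\frac b2\ge R^2,$$

which is (d). Finally, $qR^2/\ell\ge N/(256\kappa)$, while $\Psi(N,\kappa)\le5N/\kappa$. ∎

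We next construct the objective function, in normalized units. Fix $E$ from Lemma 4.2 and put $D=\widehat E$.

Choose a $C^\infty$ function $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$, and satisfies $|\varphi'|\le2$. Let $\sigma(s)=\int_0^s\varphi$. Then $\sigma(s)=s$ on $[-1,1]$, $0\le\sigma'\le1$, and $|\sigma(s)|\le\min\{|s|,2\}$.

Put $L=200\ell$, so that $200\le L\le600R$. Let $J$ be an integer such that

$$T:=12LJ\ \ge\ (600R)^2. \tag{9}$$

In particular, $T\ge L^2$ and $T\ge\|g_0\|^2$.

Set $t_j=12Lj$. For $0\le j<J$, *stage $j$* is the region $t_j\le t<t_{j+1}$. Define

$$\bar t_j=t_j+8L,\qquad\psi_j(t)=\varphi\Big(\frac{t-\bar t_j}{L}\Big),\qquad P_j=\Big[\bar t_j-\frac L2,\ \bar t_j+\frac L2\Big].$$

The function $\psi_j$ is supported in $[t_j+6L,\,t_j+10L]$ and equals $1$ on $P_j$. Define $H$ by $H(0)=0$ and

$$H'(t)=50\Big(1-\sum_{j=0}^{J-1}\varphi\Big(\frac{2(t-\bar t_j)}{L}\Big)\Big).$$

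Thus $0\le H'\le50$. Also $H'=0$ on each $P_j$, and $H'=50$ wherever some $\psi_j'$ is nonzero.

Given vectors $\xi_j,y_j\in\mathbb R^N$, put $\Lambda=51T$ and

$$F(t,w,y)=\Lambda\,\sigma\Big(\frac{g_0^\top y-H(t)}{\Lambda}\Big)+\frac{w^2}{2}+\sum_{j=0}^{J-1}G_j(t,w,y),$$

$$G_j(t,w,y)=L^2\,\psi_j(t)\,\varphi\Big(\frac wL\Big)\,\sigma\Big(\frac{\xi_j^\top(y-y_j)}{L^2}\Big).$$

We call $F$ *admissible* if each $\xi_j$ is zero or equals $g-g_0$ for some $g$ satisfying (b)–(d). In that case $\|\xi_j\|\le L$, and $|\xi_j^\top u|\le2$ for all $u\in E$.

We call a point $(t,w,y)$ *regular* if

$$0\le t<T,\qquad|w|\le151,\qquad|g_0^\top y|\le t,\qquad|\xi_i^\top(y-y_i)|\le2(t-t_i)\ \text{ whenever }t_i\le t .$$

At a regular point of stage $j$, we have $|g_0^\top y-H(t)|\le\Lambda$, $|w|\le L$, and $|\xi_j^\top(y-y_j)|\le24L\le L^2$. There,

$$F=g_0^\top y-H(t)+\frac{w^2}2+\psi_j(t)\,\xi_j^\top(y-y_j),\qquad\nabla_yF=g_0+\psi_j(t)\,\xi_j. \tag{10}$$

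**Lemma 4.3.** *There is a universal constant $C_0\ge200$ such that every admissible $F$ satisfies $\|\nabla^2F\|\le C_0$ on $\mathbb R^n$ and $F(0)-\inf F\le104T$. Moreover, $\|\nabla F\|\ge R$ at every regular point.*

*Proof.* Since $|H''|\le200/L\le1$, the Hessian of the first term of $F$ has norm at most

$$\frac{2(\|g_0\|^2+50^2)}{\Lambda}+1\le2.$$

Each $G_j$ equals $L^2$ times the fixed function $(s_1,s_2,s_3)\mapsto\varphi(s_1)\varphi(s_2)\sigma(s_3)$, composed with an affine map whose linear part has norm at most $1/L$. Its Hessian is therefore bounded by a universal constant. The supports of the $G_j$ are disjoint, which proves the first assertion.

Next, $F(0)=0$ and $F\ge-2\Lambda-2L^2\ge-104T$. The last assertion follows from (10) and (d). ∎

Fix $K\ge200$. Call a point $x'=x+\alpha d$, with $d\in D$ and $\alpha>0$, *acceptable* if $F(x')<F(x)-K\alpha^2$. The next lemma shows that polls cannot see later stages and that moves are short and forward.

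**Lemma 4.4.** *Let $x=(t,w,y)$.*

1. *If $t<t_i$ and $|w|\le151$, then $G_i(x+\alpha d)=0$ for all $\alpha\ge0$ and $d\in D$, whatever $\xi_i$ and $y_i$ are.*
2. *If $F$ is admissible and $x$ is regular, then every acceptable point has the form $x+s(1,\pm1,u)$, with $u\in E$, $0<s<1$ and $|w\pm s|\le151$.*

*Proof.* Only a step $s(1,\pm1,u)$ with $s\ge6L$ can reach the support of $\psi_i$. For such a step $|w\pm s|\ge2L$, so $\varphi((w\pm s)/L)=0$. This proves part 1.

For part 2, let $x$ lie in stage $j$. Consider first a backward step, $x'=(t-\alpha,w,y)$.

Suppose that $\alpha\le L$. On the segment from $x'$ to $x$, only $G_j$ can be nonzero, and the argument of $\sigma$ in the first term of $F$ stays in $[-1,1]$. Hence, on this segment,

$$\partial_tF\le-H'+24L\,|\psi_j'|\le0,$$

because $24L|\psi_j'|\le48$ and $H'=50$ wherever $\psi_j'\ne0$. So $F(x')\ge F(x)$.

Suppose that $\alpha>L$. The first term of $F$ is no smaller at $x'$ than at $x$, and $|G_j(x)|\le24L\le24\alpha$. If $G_i(x')\ne0$, then $t_i\le t-\alpha<t_{i+1}$. Regularity of $x$ then gives

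$$|G_i(x')|\le2(t-t_i)\le2(\alpha+12L)\le26\alpha .$$

So $F(x')\ge F(x)-50\alpha\ge F(x)-K\alpha^2$. Thus no backward step is acceptable.

Now consider the ray $x+s(1,\pm1,u)$, $s\ge0$, on which $\alpha^2=3s^2$. The derivative of the first term of $F$ with respect to $s$ is at most $51$ in absolute value. By part 1 and the location of the supports, only $G_j$ can be nonzero on the ray. Where the ray meets the support of $\psi_j$,

$$|\xi_j^\top(y+su-y_j)|\le2(t+s-t_j)\le24L .$$

The derivative of $G_j$ is therefore at most $(4/L)\,24L+2=98$ in absolute value. With $w'=w\pm s$, acceptability implies

$$3Ks^2<150s+\frac{w^2-w'^2}{2}. \tag{11}$$

The last term is at most $|w|s\le151s$, so $s<301/600<1$. If $|w|\le150$, then $|w'|\le151$. If $|w|>150$, a step that increases $|w|$ makes the right-hand side of (11) negative, so $|w'|<|w|$. ∎

We can now choose the vectors $\xi_j$ and $y_j$ against a given method.

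**Lemma 4.5.** *Consider a deterministic polling method on $D$ that starts at $0$ and uses the constant $K\ge200$ in (4). There is an admissible $F$ on which the method makes at least $qJ$ polls before it has an iterate that is not regular.*

*Proof.* We fix $(\xi_j,y_j)$ for $j=0,1,\ldots$ in turn, with $\xi_i=0$ for the stages not yet treated.

Suppose that the stages before $j$ have been treated, and that the method has just produced its first iterate with $t\ge t_j$. Suppose also that this iterate has $t<t_j+1$, that all iterates so far are regular, and that at least $qj$ polls have been made. These statements hold at the start, with $j=0$.

Let $y_j$ be the $y$-component of the current iterate. By part 1 of Lemma 4.4, no choice of $G_j$ changes a value observed so far.

As a trial, set $\xi_j=-g_0$ and let the method make $q$ more polls. The trial function need not be admissible. Let $E'$ consist of the vectors $u\in E$ that occur in these polls. Take $g$ from Definition 4.1, and make the final choice $\xi_j=g-g_0$.

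Every point visited or polled in this continuation satisfies

$$y-y_j\in\operatorname{span}E'. \tag{12}$$

By (a), the trial and final functions agree at all such points. Since the method is deterministic, it makes the same $q$ polls and the same moves on the final function.

The current iterate remains regular under the final choice, because its $y$-component is $y_j$. By part 2 of Lemma 4.4, each later move increases $t$ by some $s<1$ and preserves $|w|\le151$. It changes $g_0^\top y$ by at most $s$, and each $\xi_i^\top y$ by at most $2s$. The iterates therefore remain regular as long as $t<T$.

We claim that these $q$ polls cannot carry the method across $P_j$. At a regular point satisfying (12) with $t\in P_j$, formula (10) and property (a) give

$$F=g_0^\top y_j-H(\bar t_j)+\frac{w^2}2.$$

A move between two such points has $w'^2<w^2-6Ks^2$. This forces $s<|w|$ and $|w'|=|w|-s$. The total advance in $t$ from such moves is thus at most $151$.

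The first iterate in $P_j$ has $t<\bar t_j-L/2+1$, and every move advances $t$ by less than $1$. Since $L\ge200$, it follows inductively that throughout these $q$ polls

$$t<\bar t_j-\frac L2+152<\bar t_j+\frac L2-1 .$$

This proves the claim. Hence at least $q$ polls are made from stage $j$.

If the method never leaves stage $j$, all its iterates are regular and we are done. Otherwise, its first iterate with $t\ge t_{j+1}$ has $t<t_{j+1}+1$, and the induction continues. After stage $J-1$, at least $qJ$ polls have been made from regular iterates. ∎

*Proof of Theorem 4.1.* Lemmas 4.1 and 4.2 give $\operatorname{cm}(D)\ge\kappa$ and the assertions on $|D|$. Testing $D$ against the vector $(0,0,g_0)$ gives $\operatorname{cm}(D)\le1/(\sqrt3R)\le14\kappa$.

Set

$$\lambda=\frac{\min\{\nu,\mathcal C\}}{C_0},\qquad\theta=\frac{2\epsilon}{\lambda R},\qquad M=\frac{\lambda\Delta R^2}{416\,\epsilon^2},\qquad J=\Big\lfloor\frac{M}{12L}\Big\rfloor .$$

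If the universal constant $c$ is small enough, the condition on $\epsilon$ implies $M\ge2(600R)^2$. Then $M\ge12L$, so $J\ge M/(24L)$ and $M/2\le T\le M$. In particular, (9) holds.

For an admissible $F$, put

$$f(x)=\lambda\theta^2F\Big(\frac{x-x_0}{\theta}\Big).$$

By Lemma 4.3, $\nabla f$ is $\nu$-Lipschitz and $f(x_0)-\inf f\le104T\lambda\theta^2\le\Delta$. Thus $f\in\mathcal F$. At points corresponding to regular points of $F$, we have $\|\nabla f\|\ge\lambda\theta R=2\epsilon$.

Under this change of variables, a deterministic polling method for $f$ becomes one for $F$ with the constant $K=\mathcal C/\lambda\ge200$. By Lemma 4.5, its cost on some $f$ is at least

$$qJ\ \ge\ \frac{qM}{4800\,\ell}\ =\ \frac{\lambda\Delta}{4800\cdot416\,\epsilon^2}\cdot\frac{qR^2}{\ell}.$$

Lemma 4.2 completes the proof. ∎

The proof of Lemma 4.5 depends on predicting the polls. The next result shows that this dependence is essential. Its argument is the usual one for random directions [9, 11].

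**Theorem 4.2.** *On the PSS $D$ of Theorem 4.1, there is a randomized polling method, using $\nu$ and $\epsilon$, whose expected cost on every $f\in\mathcal F$ is at most*

$$640\,(\mathcal C+\nu)\,\Delta\,(\kappa^{-2}+n)\,\epsilon^{-2}.$$

*Proof.* With probability $1/2$, let $d=(-1,0,0)$. Otherwise, let $d=3^{-1/2}(1,\pm1,u)$, where the sign and $u\in E_0$ are uniform and independent. Write $s_+$ and $s_-$ for the positive and negative parts of $s$.

Given $v=(v_1,v_2,g)$, put $Z=\pm v_2+g^\top u$ and $X=\big(\mathbb E(v_1+Z)_+^2\big)^{1/2}$. The variable $Z$ is symmetric and $Z_+\le(v_1+Z)_++(v_1)_-$. Therefore

$$\mathbb EZ^2=2\,\mathbb EZ_+^2\le4\big(X^2+(v_1)_-^2\big).$$

Jensen's inequality gives $(v_1)_+\le X$. By (8),

$$\tau^2\|v\|^2\le v_1^2+\mathbb EZ^2\le5\big(X^2+(v_1)_-^2\big).$$

With $\omega^2=\tau^2/30$, we obtain

$$\mathbb E(v^\top d)_+^2=\frac{(v_1)_-^2}{2}+\frac{X^2}{6}\ge\omega^2\|v\|^2. \tag{13}$$

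In each round, the method draws a new $d$ and computes $p=(f(x)-f(x+hd))/h$, where $h=\omega\epsilon/(4\nu)$. If $p>0$, it polls $d$ with $\alpha=p/(2(\mathcal C+\nu))$ and moves if (4) holds.

Put $s=-\nabla f(x)^\top d$. If $s\ge\omega\epsilon/2$, then $|p-s|\le s/4$ by (3), and

$$f(x)-f(x+\alpha d)\ge\alpha s-\frac{\nu\alpha^2}2>(\mathcal C+\nu)\alpha^2\ge\frac{s^2}{8(\mathcal C+\nu)} .$$

The step is then accepted. In all cases, the round decreases $f$ by at least $(s_+^2-\omega^2\epsilon^2/4)/(8(\mathcal C+\nu))$.

While $\|\nabla f(x)\|>\epsilon$, inequality (13) shows that the conditional expectation of the decrease is at least $3\omega^2\epsilon^2/(32(\mathcal C+\nu))$. The total decrease is at most $\Delta$. Summing over rounds bounds their expected number by $320(\mathcal C+\nu)\Delta\,\tau^{-2}\epsilon^{-2}$. Each round takes at most two polls, and $\tau^{-2}\le\kappa^{-2}+n$. ∎

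To state the combined result, let $W(D,\epsilon)$ be the least worst case cost over $\mathcal F$ achievable by a deterministic polling method on $D$.

**Corollary 4.1.** *Fix $\nu$, $\Delta$ and $\mathcal C$. Uniformly for $n\ge6$, $0<\kappa\le1/8$ and all sufficiently small $\epsilon$,*

$$\sup_{D:\ \operatorname{cm}(D)\ge\kappa}W(D,\epsilon)=\Theta\!\left(\Big(\frac{\sqrt n}{\kappa^2}+\frac n\kappa\Big)\epsilon^{-2}\right).$$

*The set $D_\star$ in (2) satisfies $|D_\star|/\operatorname{cm}(D_\star)^2\le64n^2$ and $W(D_\star,\epsilon)=\Theta(n^{3/2}\epsilon^{-2})$. It admits a randomized polling method with expected cost $\mathcal O(n\epsilon^{-2})$.*

*Proof.* Combine Theorems 3.1, 4.1 and 4.2, taking $\kappa=1/(4\sqrt{n-2})$ for $D_\star$. ∎

## 5. Final remarks

Sphere covering still determines the best guarantee available from a given number of directions. By [6, Lemma 4.3], every PSS with $m$ directions satisfies $\operatorname{cm}(D)\le\zeta\sqrt{n^{-1}\log(m/n)}$, with $\zeta$ universal. Therefore

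$$\Psi(n,\operatorname{cm}(D))\ \ge\ \frac{n^{3/2}}{\zeta\sqrt{\log(m/n)}} .$$

For $m=\mathcal O(n)$, the optimal order $n^2$ of the classical bound is thus replaced by $n^{3/2}$. The same lemma shows that the exponential factor in the cardinality in Theorem 4.1 is necessary, up to the constant in the exponent. Unlike $m\kappa^{-2}$, the new bound never becomes worse when directions are added to a PSS.

The lower bound is insensitive to the cost of line searches. Part 1 of Lemma 4.4 and relation (12) hold along entire rays. Theorem 4.1 therefore remains true if one poll reveals $f$ on the whole ray $\{x+\alpha d:\alpha>0\}$ and the method may move to any point of that ray satisfying (4).

Corollary 4.1 identifies the best guarantee that follows from $n$ and $\kappa$ alone. It does not say that every PSS with a given cosine measure is equally hard. In particular, it gives no lower bound for the coordinate directions. Our hard functions are nonconvex, and our hard sets are not symmetric. The proof also uses the sufficient decrease condition to keep the moves short. We have not determined the optimal order for convex functions, for symmetric PSSs, or under simple decrease.
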